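# The Cost of Breaking Ties in Approximate Decisions: Two Classes versus Three

Claude

*Autonomous unpublished manuscript*

## Abstract

In Liu and Lorini's logic of classifiers, a partially trained classifier makes an *approximate decision* when the training examples closest to the input agree. Otherwise it faces a tie. Liu and Lorini raise the problem of finding updates that enable such decisions. We study its cost when all instances over $n$ Boolean features are admissible and the decisions already made must be preserved.

With two classes and $m$ examples, $mn/2$ further examples always remove all ties. With three classes and even $n\ge4$, we construct $2n$ examples whose ties can be removed only by labelling all $2^n$ instances, whatever classes the ties receive. Removing one particular tie already takes $\Omega(2^n/n^{3/2})$ examples.

Three initial examples suffice for an exponential lower bound. For a fixed number $m\ge9$ of examples and at least three classes, the worst-case cost is $2^n/n^{\Theta(2^{-m})}$ as $n$ grows. Finally, exponentially many updates remain necessary when an update may label all instances satisfying a conjunction of literals.

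## 1 Introduction

A classifier that has seen only a few cases can treat a new one by analogy with the most similar known cases. Liu and Lorini [8] express this in their binary input classifier logic with a counterfactual conditional based on Hamming distance. The approximate decision for an instance is $c$ when all the closest labelled instances have class $c$. In their dynamic extension, training is a sequence of assignments, each labelling one instance.

An approximate decision need not exist, since the closest examples may disagree. The conclusion of [8] therefore proposes the problem of finding a sequence of updates after which given instances have approximate decisions. We study it under one added requirement: the updates must preserve the approximate decisions that the classifier already makes.

**Example 1 (Applicant Carol, informal).** A bank describes applicants by four Boolean features and keeps eight precedents.

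| Outcome | Precedents |
|---|---|
| rejected | 0000, 1100 |
| accepted | 1000, 1110, 0001 |
| referred to a manager | 1001, 1101, 1111 |

The closest precedents agree for every applicant except Carol, whose profile is 0101. She is equally close to 0001 and 1101. If the bank records her as accepted, then 0111, previously referred, becomes a tie and needs a precedent too. In fact, whatever outcome Carol receives, the bank can keep its other decisions only by recording all sixteen profiles.

We show that this phenomenon persists with any number $n\ge4$ of features and only $O(n)$ precedents. We also show that it depends on the third class: with two classes a short sequence of updates always exists.

The closest earlier work concerns nearest-neighbour representations of Boolean functions by Boolean prototypes. Hajnal, Liu and Turán [6] showed that parity needs all $2^n$ prototypes and that the threshold function with threshold $\lfloor n/3\rfloor$ needs $2^{\Omega(n)}$. They also represented majority, for even $n$, with $n/2+2$ prototypes, which DiCicco, Podolskii and Reichman [4] proved optimal. This can be read as the cost of one prescribed way of breaking the ties between two antipodal examples. Čepek and Glišić [3] proved exponential blow-ups under conditioning and conjunction. In particular, the conjunction of two functions with $O(n)$ prototypes may need $\binom n{n/2}$ prototypes.

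Each of those lower bounds concerns a prescribed total function. Ours start from a small representation and hold for *every* total function extending the decisions it makes. By our two-class upper bound, no such exponential lower bound exists for Boolean functions.

It matters that examples are instances. Real-valued prototypes can be perturbed to remove equalities between distances (see Anthony [2, Lemma 3.1]), and Redina [9] studies local modifications of representations with such prototypes. Later work on the Hamming conditional itself has addressed its logic [1] and its use in explanations [7].

**Outline.** Section 2 defines completions and their cost. Section 3 compares two classes with three. Section 4 studies how the cost depends on the number of initial examples. Section 5 extends the lower bound to updates by rules. All proofs are in the technical annex.

## 2 Training Models and Completions

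### 2.1 Basic Definitions

Let $\mathit{Atm}_0$ be a set of $n$ features. An *instance* is an element of $S=2^{\mathit{Atm}_0}$, also written as a binary word. The distance between instances is $d(s,s')=|s\triangle s'|$, and instances at distance 1 are *neighbours*. Output values are classes, together with a symbol $?$ for abstention.

**Definition 1 (Training model).** A training model is a pair $C=(S,f)$, where $f$ gives each instance an output value and the set
$$\mathit{Ex}(C)=\{s\in S:f(s)\neq\ ?\}$$
of *examples* is nonempty. Its size is $|C|=|\mathit{Ex}(C)|$. We write $\rho_C(s)$ for the distance from $s$ to a closest example.

**Definition 2 (Approximate decision).** If all examples closest to $s$ have class $c$, then $s$ is *decided* in $C$ and we put $\mathit{dec}_C(s)=c$. Otherwise $s$ is a *tie* and $\mathit{dec}_C(s)$ is undefined.

In the notation of [8], $\mathit{dec}_C(s)=c$ says that $(C,s)\models\mathsf{apprDec}(\mathit{Atm}_0,c)$.

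**Definition 3 (Completion).** A training model $C'$ is a *conservative extension* of $C$ if $\mathit{Ex}(C)\subseteq\mathit{Ex}(C')$ and $\mathit{dec}_{C'}$ extends $\mathit{dec}_C$. It is a *completion* if, in addition, it has no ties. The least size of a completion of $C$ is $\mathit{cost}(C)$.

Labelling every instance suitably gives a completion, so $\mathit{cost}(C)\le2^n$. A shortest sequence of single-instance assignments leading to a completion has length $\mathit{cost}(C)-|C|$.

### 2.2 Discussion

**Conservativity.** Without conservativity the problem is easy. It suffices to give one fixed class to every unlabelled neighbour of an example, as in [3, Proposition 3.3]. But then every instance outside the original training set gets that class.

Definition 3 places no restriction on the class a tie receives. It may even be a new class. Our lower bounds hold despite this freedom, while our upper bounds always give a tie the class of one of its closest original examples.

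**Contrast graphs.** Our lower bounds use pairs of instances for which changing one feature changes the decision. These are the single-feature contrastive explanations of the approximate classifier.

**Definition 4 (Contrast graph).** Let $g$ be a partial function from instances to classes. Its contrast graph joins two neighbours when $g$ is defined on both and takes different values. Instances are *linked* if they lie in the same connected component.

**Lemma 1.** *Let $C$ be a training model and $g$ a partial function from instances to classes.*

*(a) Instances linked for $\mathit{dec}_C$ have the same value of $\rho_C$.*

*(b) If $s$ and $s\triangle\{p\}$ are linked for $\mathit{dec}_C$, then every example closest to $s$ agrees with $s$ on $p$.*

*(c) Suppose $g$ is defined on $s$ and on two neighbours $t,t'$ of $s$. If $g(t)\ne g(t')$ and $t,t'$ are linked for $g$, then $s$ is linked to both.*

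The one-edge observation behind (a) and (b) occurs in the proof of [6, Theorem 4(c)]. Part (c) lets us reason about a tie without knowing its eventual class.

## 3 The Cost of Completion

### 3.1 Two-Class Case

With two classes, ties can be excluded by parity. Examples at the same distance from an instance have the same parity of weight. So it is enough that parity determine the class of the examples that matter.

**Theorem 1.** *Let $C$ have $m$ examples and at most two classes. Then a completion of $C$ with the same classes can be obtained in polynomial time by adding at most $mn/2$ examples.*

The construction surrounds some examples with their neighbours, an idea used for majority in [6].

### 3.2 Three-Class Case

Let $n\ge4$ be even and put $N=n-1$. Write instances as $(x,b)$ with $x\in\{0,1\}^N$ and $b\in\{0,1\}$.

**Definition 5 (Ladder model).** The model $C_n$ has the $2n$ examples $(1^j0^{N-j},b)$, for $0\le j\le N$ and $b\in\{0,1\}$. Their classes are
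$$f(1^j0^{N-j},0)=j\bmod 2,\qquad
f(1^j0^{N-j},1)=\begin{cases}1&\text{if }j=0,\\2&\text{if }j>0.\end{cases}$$

**Example 2 (Applicant Carol, formal).** Read $0,1,2$ as rejected, accepted and referred. The bank's precedents form $C_4$, and Carol is the instance $(010,1)$.

The key property of the ladder model holds however its ties are broken.

**Proposition 1.** *For even $n\ge4$, every total function extending $\mathit{dec}_{C_n}$ has a connected contrast graph.*

This gives the largest possible cost.

**Theorem 2.** *Let $n\ge4$.*

*(i) If $n$ is even, then $\mathit{cost}(C_n)=2^n$. If $n$ is odd, some model with $4(n-1)$ examples and three classes has cost $2^n$.*

*(ii) If $n$ is even, every conservative extension of $C_n$ that decides the instance $((01)^{n/2-1}0,\,1)$ has size at least*
$$\frac1{n/2+1}\binom n{n/2}=\Theta\!\left(\frac{2^n}{n^{3/2}}\right).$$

Part (i) is independent of the kind of update used. A completion of $C_n$ has no abstentions left, so nothing remains to be decided by analogy. Part (ii) shows that the problem is expensive even when the given set of instances is a singleton.

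## 4 Small Training Sets

### 4.1 Three Examples

By Theorem 1, two examples are always cheap to complete. Three need not be.

**Theorem 3.** *For every $n\ge6$ there is a model with three examples and three classes whose cost is $\Omega(2^{n/2}/\sqrt n)$. It has a tie such that every conservative extension deciding that tie has size $\Omega(2^{0.18n})$.*

### 4.2 A Fixed Number of Examples

With a bounded number of examples, a completion can always save a polynomial factor over the full truth table. The next theorem determines the exponent of that factor up to an absolute multiplicative constant.

**Theorem 4.** *(i) Every model $C$ with $m\ge2$ examples and any number of classes satisfies*
$$\mathit{cost}(C)\le 2m^2\,\frac{2^n}{n^{2^{-m}}}.$$

*(ii) Fix $m\ge9$. For all sufficiently large $n$, some model $C$ with $m$ examples and three classes satisfies*
$$\mathit{cost}(C)=\Omega\!\left(\frac{2^n}{n^{2^{8-m}}}\right),$$
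*where the implied constant depends on $m$.*

Both exponents arise from repeated squaring. A block of $k$ features can offset the typical fluctuation in the weight of a block of $k^2$ features. Each further example can therefore pass the constraints on one block to a quadratically larger block.

Finally, the ladder model cannot be replaced by one with $n^{o(1)}$ examples.

**Theorem 5.** *A model with cost $2^n$, with any number of classes, has at least $(n/2)^{\log_3 2}$ examples.*

Table 1 collects the bounds on cost.

| Initial examples | Two classes | Three or more classes |
|---|---|---|
| $3$ | $O(n)$ | $\Omega(2^{n/2}/\sqrt n)$ |
| fixed $m\ge9$ | $O(n)$ | $2^n/n^{\Theta(2^{-m})}$ |
| $2n$, with $n\ge4$ even | at most $n^2+2n$ | exactly $2^n$ |

*Table 1: Worst-case cost of completion.*

## 5 Extension to Rules

The dynamic language of [8] also permits assignments $c:=\lambda$, where $\lambda$ is a conjunction of literals over $\mathit{Atm}_0$. Such an assignment gives class $c$ to all instances satisfying $\lambda$, overwriting their previous values. We call it a *rule*.

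One rule can label exponentially many instances. Even so, rules do not give a short completion of the ladder model.

**Theorem 6.** *For even $n\ge4$, every sequence of rules that turns $C_n$ into a completion of $C_n$ has length $\Omega(2^{n/8}/n^{5/2})$.*

## 6 Conclusion

When existing decisions must be kept, the update problem of [8] has short solutions for two classes and can require the entire truth table for three. Exponential cost persists with three examples and one tie to decide. It also persists, with $2n$ examples, when updates are rules.

Some quantitative questions remain open. The least number of examples forcing cost $2^n$ lies between $\Omega(n^{\log_32})$ and $O(n)$. The exponents in Theorem 4 differ by a factor of $2^8$. We also do not know whether the order $mn$ in Theorem 1 is optimal.

## A Technical Annex

### A.1 Proof of Lemma 1

(a) Let $s,s'$ be neighbours decided differently. Their values of $\rho_C$ differ by at most one. If $\rho_C(s)=\rho_C(s')+1$, an example closest to $s'$ is also closest to $s$, which contradicts the difference in decisions. The opposite case is symmetric.

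(b) An example closest to $s$ and disagreeing with it on $p$ would give $\rho_C(s\triangle\{p\})<\rho_C(s)$, contrary to (a).

(c) The value $g(s)$ differs from at least one of $g(t)$ and $g(t')$. ∎

### A.2 Proof of Theorem 1

Call the classes 0 and 1. Given $\beta\in\{0,1\}$, call a labelled instance $w$ *regular* if its class is $|w|+\beta$ modulo 2. Choose $\beta$ so that at most $m/2$ examples are irregular.

For every irregular example $w$, give the class $f(w)$ to each unlabelled neighbour $y$ of $w$. This class equals $|y|+\beta$ modulo 2. Hence the instructions never conflict, and all new examples are regular. The resulting model $C'$ has at most $mn/2$ new examples.

Examples of $C'$ are decided. Let $s\notin\mathit{Ex}(C')$. No example closest to $s$ is irregular, since all neighbours of an irregular example are examples of $C'$, and one of them is closer to $s$. The closest examples are therefore regular and of equal weight parity, so they have the same class. Thus $C'$ has no ties.

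It remains to show that $\mathit{dec}_{C'}(s)$ is always the class of an example closest to $s$ in $C$. New examples are adjacent to old ones, so there are two cases.

- If $\rho_{C'}(s)=\rho_C(s)$, the old closest examples are still closest.
- If $\rho_{C'}(s)=\rho_C(s)-1$, a closest example $y$ is new. It took its class from an old neighbour $w$, and $d(s,w)\le\rho_C(s)$.

Hence $C'$ is conservative. ∎

### A.3 Proof of Proposition 1

For a word $x$ of length $N$, let $|x|$ be its number of ones, and put
$$\pi_j(x)=\sum_{i\le j}(2x_i-1),\qquad M(x)=\max_{0\le j\le N}\pi_j(x),\qquad h(x)=|x|-M(x).$$
We have $d(x,1^j0^{N-j})=|x|-\pi_j(x)$. So $h(x)$, the *level* of $x$, is its distance from the set of words $1^j0^{N-j}$.

Deleting a factor 01 leaves $M$ unchanged and lowers $h$ by one. The words without such a factor are those of the form $1^i0^j$, and they have level 0. For odd $N$ the levels thus range from 0 to $\ell=(N-1)/2$.

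Call a word *balanced* if it is well bracketed when 0 opens and 1 closes. Undoing the deletions shows that the words of level $r$ are exactly those of the form
$$D_0\,e_1\,D_1\cdots e_t\,D_t,\qquad t=N-2r,\tag{1}$$
where the $D_i$ are balanced, possibly empty, and $e_1\ge\dots\ge e_t$ are letters. This is the bracketing of Greene and Kleitman [5].

**Lemma 2.** *For odd $N$, the words of each level induce a connected subgraph of the $N$-cube.*

*Proof.* We use induction on the level $r$. Level 0 is a path. For $r\ge1$, the words of level $r$ beginning with 01 are connected by the induction hypothesis for length $N-2$. It suffices to join every word of level $r$ to one of these.

For fixed $D_0,\dots,D_t$, the $t+1$ words (1) form a path inside the level. Given $1\le j\le t$, we may therefore assume that $e_i=1$ for $i<j$ and $e_i=0$ for $i>j$. Both values of $e_j$ are then allowed.

Let $D,D',W$ be balanced. The words $0W1\cdot1$ and $0\cdot W01$ differ in one letter. So do $0\cdot0W1$ and $01W\cdot1$. Hence we can change the pair $(D_{j-1},D_j)$ in either of the following ways without leaving the component:
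$$\text{(A)}\quad(D0W1,\ D')\mapsto(D,\ W01D'),\qquad
\text{(B)}\quad(D,\ 0W1D')\mapsto(D01W,\ D').$$

Since $N$ is odd, $t\ge1$. Apply (A) with $j=1$ until $D_0$ is empty. Let $j$ now be least with $D_j$ nonempty, and apply (B) at $j,j-1,\dots,1$. The resulting word begins with 01. ∎

The examples of $C_n$ closest to $(x,b)$ are the $(1^j0^{N-j},b)$ with $\pi_j(x)=M(x)$. Since $\pi_j(x)\equiv j\pmod2$, the decisions are as follows.

- The instance $(x,0)$ has class $M(x)\bmod2$.
- The instance $(x,1)$ has class 2 if $M(x)>0$.
- The instance $(x,1)$ has class 1 if $\pi_j(x)<0$ for all $j>0$.
- Otherwise $(x,1)$ is a tie.

**Lemma 3.** *Let $g$ be a partial function extending $\mathit{dec}_{C_n}$.*

*(a) For each level $r$, the instances $(x,b)$ with $h(x)=r$ that are decided in $C_n$ lie in a single component $\Gamma_r$ of the contrast graph of $g$.*

*(b) If $g$ is defined on a tie $(x,1)$ of $C_n$ with $h(x)=r$, then $r\ge1$ and $(x,1)\in\Gamma_r=\Gamma_{r-1}$.*

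*Proof.* (a) If $x,x'$ are neighbours of the same level, then $M(x)$ and $M(x')$ differ by one. So $(x,0)$ and $(x',0)$ have different classes. By Lemma 2, all $(x,0)$ of level $r$ are linked. By the list above, a decided $(x,1)$ always differs in class from $(x,0)$.

(b) Here $M(x)=0$ and $|x|=r$. Let $j_0$ and $j_1$ be the least and greatest positive indices $j$ with $\pi_j(x)=0$. Since $N$ is odd, $j_1<N$. Moreover $x_1=0$, $x_{j_0}=1$ and $x_{j_1+1}=0$. The tie has these four neighbours, all decided in $C_n$:

| Position flipped | New value of $M$ | Level | Class |
|---|---|---|---|
| $1$ | $2$ | $r-1$ | 2 |
| $j_0$ | $0$, attained only at $j=0$ | $r-1$ | 1 |
| $j_1+1$ | $1$ | $r$ | 2 |
| the last bit $b$ | $0$ | $r$ | 0 |

Lemma 1(c) applied to the first two gives $(x,1)\in\Gamma_{r-1}$. Applied to the last two, it gives $(x,1)\in\Gamma_r$. ∎

Each level $1\le r\le\ell$ contains a tie, namely $((01)^r0^{N-2r},1)$. If $g$ is total, Lemma 3 shows that all the $\Gamma_r$ coincide and contain every instance. This proves Proposition 1. ∎

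### A.4 Proof of Theorem 2

(i) Let $n$ be even and let $C'$ complete $C_n$. By Proposition 1 and Lemma 1(a), $\rho_{C'}$ is constant. It vanishes on examples, so every instance is an example.

For odd $n$, take the examples $(w,b)$ with $w\in\mathit{Ex}(C_{n-1})$ and $b\in\{0,1\}$. Give $(w,b)$ the class $f(w)+b$ modulo 3. The examples closest to $(s,b)$ all have last bit $b$. So the decisions on each half of the cube are those of $C_{n-1}$, up to a renaming of classes.

In any completion, each half is connected in the contrast graph by Proposition 1. The edge between two examples $(w,0)$ and $(w,1)$ joins the halves. We conclude as before.

(ii) The given instance is a tie of level $\ell=n/2-1$. If a conservative extension $C'$ decides it, then $\Gamma_\ell=\Gamma_{\ell-1}$ for $g=\mathit{dec}_{C'}$.

Let $h(x)=\ell$. Every neighbour $x'$ of $x$ has level $\ell$ or $\ell-1$, so $(x',0)$ is linked to $(x,0)$. By Lemma 1(b), $C'$ has an example of the form $(x,b)$.

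Level $\ell$ contains the words $D0D'$ with $D,D'$ balanced of total length $2\ell$. These words are distinct, because $D$ is the longest balanced prefix. By the Catalan recurrence their number is
$$\kappa=\frac1{n/2+1}\binom n{n/2}.$$
Thus $|C'|\ge\kappa$. ∎

### A.5 Proof of Theorem 3

For sets of features $x$ and $Y$, put
$$\sigma_x(Y)=|Y\cap x|-|Y\setminus x|,\qquad\text{so that}\qquad d(x,Y)=|x|-\sigma_x(Y).\tag{2}$$

Let $k$ be the largest odd integer with $2k\le n$. Take disjoint sets $I_1,I_2$ of $k$ features, leaving at most three features unused. The examples are $\emptyset,I_1,I_2$, with classes $0,1,2$.

The *type* of $s\subseteq I_1\cup I_2$ is the pair of odd integers $(\sigma_s(I_1),\sigma_s(I_2))$. By (2), $s$ has class 0 if both entries are negative. It has class $i$ if entry $i$ is positive and exceeds the other. Instances of type $(1,1)$ are ties.

Let $C'$ be a conservative extension. Two instances of type $(-1,-1)$ that differ by an exchange within $I_i$ have a common neighbour of class $i$. It follows that all instances of types $(-1,-1)$, $(1,-1)$ and $(-1,1)$ are linked. Let $r$ be their common value of $\rho_{C'}$.

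Suppose $C'$ decides an instance $s$ of type $(1,1)$. By Lemma 1(c), $s$ belongs to the same component. In particular, it is linked to all neighbours obtained by removing a feature. Choose $i\in\{1,2\}$ different from the class of $s$. The neighbours obtained by adding a feature of $I_i$ have class $i$, so they are linked to $s$ too. By Lemma 1(b):

$(*)$ *Every example of $C'$ closest to $s$ contains $s$ and agrees with $s$ on $I_i$.*

Suppose $|C'|<\binom k{(k+1)/2}$. For each $i$, choose $y_i\subseteq I_i$ of size $(k+1)/2$ that is not the intersection of $I_i$ with any example of $C'$. By $(*)$, $C'$ does not decide $y_1\cup y_2$. The cost is therefore at least $\binom k{(k+1)/2}=\Omega(2^{n/2}/\sqrt n)$.

If $C'$ decides even one instance of type $(1,1)$, then $(*)$ gives $r\le(k-1)/2+3\le n/4+3$. The balls of radius $r$ around its examples cover the $\Omega(2^n/n)$ instances of type $(-1,-1)$. Each ball has $O(2^{H(1/4)n})$ elements, where $H$ is the binary entropy. Since $1-H(1/4)>0.188$, the second bound follows. ∎

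### A.6 Proof of Theorem 4(i)

Order the examples of $C$, and let $g(s)$ be the class of the first example closest to $s$. Then $g$ is total and extends $\mathit{dec}_C$. For a set $J$ of features, a *$J$-fibre* is a maximal set of instances agreeing outside $J$.

**Lemma 4.** *Let $W$ be a union of $J$-fibres containing $\mathit{Ex}(C)$. Suppose $W$ contains both $s$ and $s\triangle\{p\}$ whenever $p\notin J$ and $g(s)\neq g(s\triangle\{p\})$. Then labelling $W$ according to $g$ gives a completion of $C$.*

*Proof.* Let $s\notin W$ and let $w$ be a closest element of $W$. Since $W$ is a union of fibres, $w$ agrees with $s$ on $J$. A shortest path from $s$ to $w$ changes only features outside $J$, and only its last vertex is in $W$. Hence $g$ is constant along it. The new model therefore has decision function $g$. ∎

Put $\varepsilon=\sqrt6\,n^{-2^{-m}}$. If $\varepsilon>1$, the claimed bound exceeds $2^n$, so assume $\varepsilon\le1$.

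**Choice of $J$.** For examples $v,w$, write $D_{vw}=|(v\triangle w)\setminus J|$. Start with $J=\emptyset$. As long as some pair satisfies
$$0<D_{vw}<\big((|J|+3)/\varepsilon\big)^2,$$
add $v\triangle w$ to $J$. Each step reduces the number of distinct sets $v\setminus J$, so there are at most $m-1$ steps.

Let $y=|J|+3$. A step replaces $y$ by at most $y+y^2/\varepsilon^2\le2y^2/\varepsilon^2$. Thus $2y/\varepsilon^2$ is at most squared at each step. It starts at $6/\varepsilon^2=n^{2^{1-m}}$, so it ends at most $n$. In particular, the final $J$ has at most $n/2$ elements.

**Choice of $W$.** For every pair with $D_{vw}>0$, put
$$W_{vw}=\big\{s:\ |d(s\setminus J,v\setminus J)-d(s\setminus J,w\setminus J)|\le|J|+2\big\}.$$
This is a union of $J$-fibres. For uniformly random $s$, the difference of distances is a sum of $D_{vw}$ independent signs. At most $|J|+3$ of its values lie in the stated range, and each has probability at most $D_{vw}^{-1/2}$. By the stopping condition, $|W_{vw}|\le\varepsilon2^n$.

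Let $W$ be the union of these sets and of the fibres of the examples. To check Lemma 4, let $s'=s\triangle\{p\}$ with $p\notin J$ and $g(s)\ne g(s')$. Let $v$ and $w$ be the examples selected for $s$ and $s'$, and put $\delta(t)=d(t,v)-d(t,w)$. Then $\delta(s)\le0\le\delta(s')$.

If $v,w$ agreed on $p$, both values would be zero. The selection rule would then place each of $v,w$ before the other. So they disagree on $p$, and $D_{vw}>0$. Also $\delta(s')-\delta(s)\le2$, so both values have absolute value at most 2. The features in $J$ contribute at most $|J|$ in absolute value, hence $s,s'\in W_{vw}$.

Lemma 4 now gives
$$\mathit{cost}(C)\le\binom m2\varepsilon2^n+m2^{n/2}\le2m^2\,2^n/n^{2^{-m}}.\qquad∎$$

### A.7 Proof of Theorem 4(ii)

**The model.** Put $L=m-8$. Let $k_1,\dots,k_L$ be odd positive integers, to be chosen later, and put $k_0=1$. Take four features carrying a copy of $C_4$, and further disjoint blocks
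$$K_i=A_i\cup B_i,\qquad |A_i|=|B_i|=k_i,\quad A_i\cap B_i=\emptyset\qquad(1\le i\le L).$$
Let $K$ be their union. Any remaining features are false in the initial examples and in all instances considered below. We write these instances as $(u,x)$, with $u\in\{0,1\}^4$ and $x\subseteq K$.

Let $o=0000$ and $a=0010$. In $C_4$, the instance $o$ is an example of class 0. Its neighbour $a$ is not an example and is decided with class 0. Put
$$Q_1=K_1,\qquad Q_i=K_i\cup A_{i-1}\quad(2\le i\le L).$$
The $m$ examples of $C$ are:

- $(w,\emptyset)$ for the eight examples $w$ of $C_4$, with their classes;
- $(a,Q_1)$, with class 1;
- $(o,Q_i)$ for $2\le i\le L$, with class 1.

Fix a completion $C'$. Classes and links below refer to $\mathit{dec}_{C'}$.

Call $x$ *quiet* if $\sigma_x(Q_i)<0$ for all $i\ge2$. By (2), the distance from $(u,x)$ to $(w,Y)$ is $|x|+d(u,w)-\sigma_x(Y)$. Comparing these distances gives three facts.

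**(F1)** If $x$ is quiet and $\sigma_x(K_1)=-2$, then $(o,x)$ and $(a,x)$ have class 0 and are linked. Indeed, for every $u$, the example $(o,\emptyset)$ is strictly closer to $(u,x)$ than any example involving a $Q_i$. So $u\mapsto\mathit{dec}_{C'}(u,x)$ extends $\mathit{dec}_{C_4}$, and Proposition 1 applies.

**(F2)** If $x$ is quiet and $\sigma_x(K_1)=0$, then $(o,x)$ has class 0 and $(a,x)$ has class 1.

**(F3)** If $\sigma_x(K_1)\ge2$, or if $x$ is not quiet, then $(o,x)$ has class 1.

Let $R$ be the set of quiet $x$ such that
$$-k_{i-1}-1\le\sigma_x(K_i)\le0\qquad(1\le i\le L).$$
All $\sigma_x(K_i)$ are even, so $(o,x)$ has class 0 for $x\in R$ by (F1) and (F2). Write $x\approx x'$ when $(o,x)$ and $(o,x')$ are linked.

**Lemma 5.** *For $0\le i\le L$, if $x,x'\in R$ agree on $K_{i+1},\dots,K_L$, then $x\approx x'$.*

*Proof.* The case $i=0$ is trivial. Assume the statement for $i-1$.

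*Step 1: adding one feature.* Suppose in addition that $x'\cap K_i=(x\cap K_i)\cup\{p\}$ with $p\notin x$.

If $i=1$, then $\sigma_x(K_1)=-2$ and $\sigma_{x'}(K_1)=0$. By (F1) and (F2), consecutive members of the sequence $(o,x),(a,x),(a,x'),(o,x')$ are linked.

If $i\ge2$, put $\tau=-1-\sigma_x(K_i)$. This is odd and $1\le\tau\le k_{i-1}$. We can therefore choose $y$ such that:

- $y$ agrees with $x$ on $K_i,\dots,K_L$;
- $\sigma_y(A_{i-1})=\tau$ and $\sigma_y(B_{i-1})=-\tau$;
- $y\cap K_j=B_j$ for $j<i-1$.

Then $\sigma_y(K_j)=0$ for $j<i$. Further, $\sigma_y(Q_j)=-k_{j-1}$ for $2\le j<i$, and $\sigma_y(Q_i)=-1$. The remaining conditions are inherited from $x$, so $y\in R$.

Choose $q\in y\cap A_{i-1}$, which exists since $\tau>0$, and put $y'=(y\cup\{p\})\setminus\{q\}$. Then $y'$ agrees with $x'$ on $K_i,\dots,K_L$. Moreover $\sigma_{y'}(K_{i-1})=-2$ and $\sigma_{y'}(Q_i)=-1$, and no value $\sigma(Q_j)$ with $j<i$ has increased. So $y'\in R$.

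The common neighbour $y\cup\{p\}$ of $y$ and $y'$ has $\sigma(Q_i)=1$. By (F3), $y\approx y\cup\{p\}\approx y'$. The induction hypothesis gives $x\approx y$ and $y'\approx x'$.

*Step 2: the general case.* Given $x\in R$, replace $x\cap K_j$ by $B_j$ for all $j<i$. The result lies in $R$ and is linked to $x$ by the induction hypothesis. Call it $x$ again. Until $x\cap K_i=B_i$, do the following:

- if $\sigma_x(K_i)<0$, add a missing element of $B_i$;
- if $\sigma_x(K_i)=0$, remove an element of $A_i$.

The required element always exists, and each move brings $x\cap K_i$ closer to $B_i$. The moves stay in $R$. Indeed, $\sigma_x(K_i)$ stays in its range, $\sigma_x(Q_i)=\sigma_x(K_i)-k_{i-1}<0$ if $i\ge2$, and $\sigma_x(Q_{i+1})$ never increases if $i<L$.

By Step 1, each move preserves the component. The final set depends only on the blocks after $K_i$, which proves the lemma. ∎

**Forced examples.** Let $R^\circ$ consist of those $x$ satisfying
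$$\sigma_x(K_1)=0,\qquad -k_{i-1}+1\le\sigma_x(K_i)\le-2\ \ (i\ge2),\qquad \sigma_x(A_i)<0\ \ (i\ge1).$$
For such $x$ we have $\sigma_x(Q_i)\le-3$ for $i\ge2$. Thus $x\in R$, and $x\triangle\{p\}\in R$ for every $p\in K$ outside $K_1\setminus x$. For $p\in K_1\setminus x$, (F3) applies to $x\cup\{p\}$.

Using Lemma 5 with $i=L$, we obtain $x\approx x\triangle\{p\}$ for all $p\in K$. By Lemma 1(b), some example of $C'$ meets $K$ exactly in $x$. Hence $|C'|\ge|R^\circ|$.

**Counting.** For $1\le i<L$, let $k_i$ be the least odd integer at least $n^{2^{i-L}}$. Let $k_L$ be the largest odd integer with $4+2\sum_{i=1}^Lk_i\le n$. Then $k_L\sim n/2$ and $|K|\ge n-7$.

Choose $x\subseteq K$ uniformly. The conditions defining $R^\circ$ on different blocks are independent. If $\sigma_x(K_i)\le0$, at least one of the odd numbers $\sigma_x(A_i),\sigma_x(B_i)$ is negative. By the symmetry between $A_i$ and $B_i$,
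$$\Pr[x\in R^\circ]\ \ge\ 2^{-L}\,\Pr[\sigma_x(K_1)=0]\prod_{i=2}^L\Pr[-k_{i-1}+1\le\sigma_x(K_i)\le-2].$$

For $i\ge2$, the ratio $k_{i-1}/\sqrt{2k_i}$ tends to $1/\sqrt2$ if $i<L$, and to 1 if $i=L$. By the central limit theorem, every factor in the product tends to a positive constant. Finally,
$$\Pr[\sigma_x(K_1)=0]=\Theta(k_1^{-1/2})=\Theta(n^{-2^{-L}}).$$
Therefore $|C'|=\Omega(2^n/n^{2^{-L}})$, and $2^{-L}=2^{8-m}$. ∎

### A.8 Proof of Theorem 5

Put $\alpha=\log_23$, and suppose $C$ has $m$ examples with $2m^\alpha<n$. We construct a completion that leaves some instance unlabelled.

For a nonempty set $P$ of examples, let $J(P)$ be the set of features on which its members do not all agree. Let $z(P)$ be their common part outside $J(P)$. Call $P$ *isolated* if
$$d\big(w\setminus J(P),\,z(P)\big)\ge|J(P)|+5$$
for every example $w\notin P$.

Partition the examples into singletons. We merge parts while maintaining $|J(P)|+2\le2|P|^\alpha$ for every part. Take a part $P$ of least cardinality. If it is not isolated, choose a witness $w$ and merge $P$ with the part $P'$ containing $w$.

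A feature in $J(P\cup P')$ lies in $J(P)$, in $J(P')$, or in $(w\setminus J(P))\triangle z(P)$. Hence
$$|J(P\cup P')|+2\le2(|J(P)|+2)+(|J(P')|+2)\le2(|P|+|P'|)^\alpha.$$
The last step uses $2a^\alpha+b^\alpha\le(a+b)^\alpha$ for $0<a\le b$. This holds because $(a+b)^\alpha-b^\alpha$ increases with $b$ and equals $2a^\alpha$ at $b=a$.

The set of all examples is isolated, so the process reaches an isolated part $P$. Write $J=J(P)$ and $z=z(P)$. Since $|J|<n$, we can choose $p\notin J$. Let $F$ be the fibre of instances $s$ with $s\setminus J=z\triangle\{p\}$. It contains no example.

Suppose $s$ lies in $F$ or has a neighbour in $F$. All members of $P$ are within distance $|J|+2$ of $s$, and all other examples are at distance at least $|J|+3$. For these $s$, the value $g(s)$ defined in A.6 therefore depends only on $s\cap J$. Lemma 4 applies to $W=S\setminus F$, and $\mathit{cost}(C)<2^n$. ∎

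### A.9 Proof of Theorem 6

Prefix the sequence with $2n$ single-instance rules that build $C_n$. By Theorem 2, every instance ends up labelled. Its class comes from the last rule it satisfies, which we call *its rule*. The *width* of an instance is the number of features mentioned in its rule.

Two neighbours with different classes have different rules. The later rule holds at only one of them, so it mentions the feature on which they differ. Charge the edge to the endpoint with the later rule. The number of edges charged to an instance is then at most its width.

Consider the instances $(x,0)$ with $h(x)=\ell$. By (1) there are at most $2\kappa$ of them, with $\kappa$ as in A.4. Flipping any zero in the suffix $0D'$ of a word $D0D'$ changes $M$ from 0 to 1. This preserves the level and changes the class.

By the symmetry between $D$ and $D'$, that suffix has on average $1+\ell/2=(n+2)/4$ zeros. So the widths of these instances sum to at least $\kappa(n+2)/4$. Those of width below $n/8$ contribute at most $\kappa n/4$. Hence at least $\kappa/(2n)$ instances have width at least $n/8$.

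A rule mentioning at least $n/8$ features holds at no more than $2^{7n/8}$ instances. The original sequence therefore has length at least
$$\frac{\kappa}{2n\,2^{7n/8}}-2n=\Omega\!\left(\frac{2^{n/8}}{n^{5/2}}\right).\qquad∎$$
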